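\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\AT}{\mathbf{A}_{T}}
\newcommand{\BT}{\mathbf{B}_{T}}
\newcommand{\GT}{\mathbf{G}_{T}}
\newcommand{\NT}{\mathbf{N}_{T}}
\newcommand{\PT}{\mathbf{P}_{T}}
\newcommand{\QT}{\mathbf{Q}_{T}}
\newcommand{\ST}{\mathbf{S}_{T}}
\newcommand{\XT}{\mathbf{X}_{T}}
\newcommand{\ZT}{\mathbf{Z}_{T}}
\newcommand{\Lam}{\bm{\Lambda}_{T}}
\newcommand{\Lf}{\mathbf{L}}
\newcommand{\dH}{\,\mathrm{d}\mathbf{H}}
\newcommand{\inlaw}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A short proof of the asymptotic normality of the time-domain
generalized least squares estimator}
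\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized least squares (GLS) is usually carried out with a working model
for the error dependence, and that model may be wrong. Nguyen (2019) proved
that the resulting time-domain estimator is asymptotically normal when the
regressors satisfy the Grenander conditions and the errors form a linear
process. We give a short, self-contained proof. A one-line identity shows that
the GLS weights are close, in Euclidean norm, to the regressors passed through
a fixed filter. Both the limiting covariance and the Lindeberg condition
follow from this. The tools are Parseval's identity, the Weierstrass
approximation theorem, and the Lindeberg central limit theorem. Two hypotheses
of the original theorem are not needed: the working autocovariances need not
be summable, and the true spectral density may have zeros.
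\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the linear regression model
\[
Y_{t}=\mathbf{x}_{t}^{\top}\bm{\beta}+U_{t},\qquad t\in[T]=\{1,\dots,T\},
\]
in which the regressors $\mathbf{x}_{t}=(x_{1t},\dots,x_{dt})^{\top}\in\mathbb{R}^{d}$
are non-random and $\bm{\beta}\in\mathbb{R}^{d}$ is unknown. The errors
$\{U_{t}\}_{t\in\mathbb{Z}}$ are centered and weakly stationary, with spectral
density function (SDF) $f_{u}$. Stacking the observations gives
$\mathbf{y}_{T}=\XT\bm{\beta}+\mathbf{u}_{T}$.

Generalized least squares (GLS) requires the matrix
$\bm{\Sigma}_{T}=\var(\mathbf{u}_{T})$, which is seldom available. One
therefore chooses a working SDF $f_{v}$ and uses the $T\times T$ matrix $\Lam$
with entries
\begin{equation}
(\Lam)_{st}=\eta_{s-t}=\int_{-\pi}^{\pi}f_{v}(\omega)e^{\iota(s-t)\omega}\,\mathrm{d}\omega,
\qquad\iota=\sqrt{-1}.\label{eq:Lambda}
\end{equation}
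The result is the time-domain incorrectly-specified GLS (IGLS) estimator
\[
\tilde{\bm{\beta}}_{T}(f_{v})=\left(\XT^{\top}\Lam^{-1}\XT\right)^{-1}\XT^{\top}\Lam^{-1}\mathbf{y}_{T}.
\]

Put $s_{iT}=(\sum_{t=1}^{T}x_{it}^{2})^{1/2}$,
$\ST=\mathrm{diag}(s_{1T},\dots,s_{dT})$, and $\ZT=\XT\ST^{-1}$. Limits are
taken as $T\to\infty$, unless we say otherwise. The regressors are subject to
the usual conditions of \citet{Grenander1954}.
\begin{description}
\item[{[Gren1]}] $s_{iT}\to\infty$, for each $i\in[d]$.
\item[{[Gren2]}] $x_{iT}^{2}/s_{iT}^{2}\to0$, for each $i\in[d]$.
\item[{[Gren3]}] $(s_{iT}s_{jT})^{-1}\sum_{t=1}^{T-k}x_{it}x_{j,t+k}$ has a
limit $\rho_{ij}(k)$, for all $i,j\in[d]$ and all lags $k\ge0$.
\item[{[Gren4]}] $\mathbf{R}(0)$ is non-singular, where
$\mathbf{R}(k)=[\rho_{ij}(k)]_{i,j\in[d]}$.
\end{description}
Set $\mathbf{R}(-k)=\mathbf{R}(k)^{\top}$, and let $\mathbf{H}$ be the spectral
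distribution of the regressors. This is the Hermitian matrix function, with
positive semidefinite increments, for which
\begin{equation}
\mathbf{R}(k)=\int e^{\iota k\omega}\dH(\omega),\qquad k\in\mathbb{Z}.\label{eq:H}
\end{equation}
Here and below, integrals run over $[-\pi,\pi]$. The result of interest is that
\begin{equation}
\ST\left[\tilde{\bm{\beta}}_{T}(f_{v})-\bm{\beta}\right]\inlaw\mathrm{N}(\mathbf{0},\mathbf{C}_{v}),
\label{eq:AN}
\end{equation}
where $\inlaw$ is convergence in law and
\begin{equation}
\mathbf{C}_{v}=2\pi\left[\int\frac{1}{f_{v}}\dH\right]^{-1}
\left[\int\frac{f_{u}}{f_{v}^{2}}\dH\right]
\left[\int\frac{1}{f_{v}}\dH\right]^{-1}.\label{eq:Cv}
\end{equation}

\citet{Amemiya1973} established (\ref{eq:AN}) for autoregressive errors and a
finite-order autoregressive working model. \citet{Hannan1973} obtained the same
limit for a frequency-domain estimator, allowing linear-process errors and any
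positive, continuous $f_{v}$. \citet[Thm.~1]{Nguyen2019} then proved
(\ref{eq:AN}) for linear-process errors with $f_{u}>0$, and for any positive
$f_{v}$ with $\sum_{k\ge1}k|\eta_{k}|<\infty$. That proof, the only one known
to us, takes the limiting covariance from the literature. It then verifies the
Lindeberg condition by bounding the absolute row sums of $\Lam^{-1}$, which
calls for finite prediction theory.

We show that both steps follow from one elementary approximation. The doubly
infinite version of $\Lam$ has an explicit inverse, namely the filter with
transfer function $1/(2\pi f_{v})$. When this filter is applied to $\ZT$, the
output is negligible outside $[T]$. Hence the output nearly solves the finite
system too, and is close to $\Lam^{-1}\ZT$. All that we need to know about
$\Lam^{-1}$ is the obvious bound on its eigenvalues.

The ingredients have a long history. The covariance (\ref{eq:Cv}) comes from
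the theory of pseudo-best estimators; see \citet{Kholevo1969},
\citet{Rozanov1969}, and \citet[Ch.~VII]{Ibragimov1978}. The use of
trigonometric approximation to compute such limits goes back to
\citet{Grenander1954}; see also \citet[Sec.~10.2]{Anderson1971}. In particular,
part (c) of Lemma~\ref{lem:filter} below is classical.

The idea of replacing an inverse covariance matrix by the reciprocal of the SDF
is due to \citet{Whittle1953}. The inequality by which we justify it is the
standard error bound for Galerkin and finite section methods
\citep{Cea1964,Gohberg1974}. Related comparisons are made by
\citet{Bottcher2004}, for the central columns of Toeplitz and circulant
inverses, and by \citet{Inoue2021}, for finite and infinite Toeplitz systems
with a fixed summable right-hand side.

It is also standard to treat a weighted sum of a linear process as a weighted
sum of its innovations; see \citet{Peligrad1997} and \citet{Abadir2014}. Our
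contribution is the observation that the Grenander conditions make the finite
section error vanish, and that this fact yields the whole theorem.

Section~\ref{sec:main} contains the theorem and its proof.
Section~\ref{sec:discussion} comments on the assumptions, on the earlier proof,
and on the frequency-domain estimator. Two textbook facts are proved in the
Appendix.

\section{Main result}\label{sec:main}

We work with arrays that have finitely many columns, and rows indexed by
$\mathbb{Z}$. A matrix with $T$ rows is identified with the array that extends
it by zero rows outside $[T]$. The projection $\PT$ keeps the rows in $[T]$ and
sets the others to zero, and $\QT=\mathbf{I}-\PT$. We use the entrywise norms
\[
\norm{\mathbf{A}}_{\max}=\sup_{t,i}|a_{ti}|\ \le\
\norm{\mathbf{A}}_{2}=\Big(\sum_{t,i}|a_{ti}|^{2}\Big)^{1/2},
\]
and write $\norm{\cdot}_{\mathrm{op}}$ for the Euclidean operator norm. Note
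that $\norm{\ZT}_{2}=\sqrt{d}$.

Let $\mathcal{C}$ be the space of continuous, $2\pi$-periodic, complex
functions, with the supremum norm $\norm{\cdot}_{\infty}$. For
$h\in\mathcal{C}$, the \emph{filter} $\Lf_{h}$ is the operator on
$\ell^{2}(\mathbb{Z})$ that multiplies the Fourier series
$\hat{\mathbf{a}}(\omega)=\sum_{t}a_{t}e^{-\iota t\omega}$ by $h(\omega)$. It
acts on arrays column by column, and its entries are
\begin{equation}
(\Lf_{h})_{st}=\frac{1}{2\pi}\int h(\omega)e^{\iota(s-t)\omega}\,\mathrm{d}\omega.
\label{eq:entries}
\end{equation}
These are real if $h(-\omega)=\overline{h(\omega)}$. The definition and
Parseval's identity give
\begin{equation}
\Lf_{g}\Lf_{h}=\Lf_{gh},\qquad\Lf_{h}^{*}=\Lf_{\bar{h}},\qquad
\norm{\Lf_{h}}_{\mathrm{op}}\le\norm{h}_{\infty},\qquad
\Lf_{h}\succeq(\min h)\,\mathbf{I}\ \text{ for real }h,\label{eq:rules}
\end{equation}
where $\succeq$ is the positive semidefinite order.

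Our assumptions are as follows.
\begin{description}
\item[{[Main1$'$]}] $U_{t}=\sum_{k\in\mathbb{Z}}\theta_{k}E_{t-k}$, where the
$\theta_{k}$ are real, $\sum_{k}|\theta_{k}|<\infty$, and the $E_{t}$ are
independent, with mean zero and common variance $\sigma^{2}<\infty$.
\item[{[Main2]}] $\sup_{t\in\mathbb{Z}}\mathbb{E}\left[E_{t}^{2}\,\mathbf{1}\{|E_{t}|>\delta\}\right]\to0$,
as $\delta\to\infty$.
\item[{[Main3]}] $f_{v}$ is a positive, even, continuous function on $[-\pi,\pi]$.
\end{description}
Throughout, we put
\[
g=2\pi f_{v},\qquad m=\min g>0,\qquad M=\max g,\qquad
\gamma(\omega)=\sum_{k\in\mathbb{Z}}\theta_{k}e^{\iota k\omega}.
\]
Thus $f_{u}=\sigma^{2}|\gamma|^{2}/(2\pi)$. The functions $g$, $1/g$, and
$\gamma$, extended periodically, belong to $\mathcal{C}$ and have real filters.

Assumption [Main1] of \citet{Nguyen2019} is [Main1$'$] together with the
requirement that $\gamma$ have no zeros. That paper also assumes [Main4], which
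is $\sum_{k\ge1}k|\eta_{k}|<\infty$. We use neither of these extra conditions,
so Theorem~\ref{thm:main} below contains the original theorem.

\begin{lem}\label{lem:filter}
Under [Gren1]--[Gren3], every $h\in\mathcal{C}$ satisfies
\[
\text{\emph{(a)} }\norm{\Lf_{h}\ZT}_{\max}\to0,\qquad
\text{\emph{(b)} }\norm{\QT\Lf_{h}\ZT}_{2}\to0,\qquad
\text{\emph{(c)} }\ZT^{\top}\Lf_{h}\ZT\to\int h\dH.
\]
\end{lem}

\begin{proof}
Conditions [Gren1] and [Gren2] give $\mu_{T}=\norm{\ZT}_{\max}\to0$
(Lemma~\ref{lem:max}). If $h(\omega)=e^{\iota k\omega}$, then $\Lf_{h}$ is the
shift $(\Lf_{h}\mathbf{a})_{t}=a_{t+k}$. In this case the norm in (a) equals
$\mu_{T}$. The norm in (b) is at most $(d|k|)^{1/2}\mu_{T}$, because at most
$|k|$ rows are shifted out of $[T]$. Statement (c) is [Gren3] and (\ref{eq:H}),
after transposing if $k<0$.

By linearity, the lemma holds for every trigonometric polynomial $p$. Replacing
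$p$ by $h$ changes each of $\Lf_{p}\ZT$, $\QT\Lf_{p}\ZT$,
$\ZT^{\top}\Lf_{p}\ZT$, and $\int p\dH$ by at most $C\norm{h-p}_{\infty}$ in
$\norm{\cdot}_{2}$. Here $C$ does not depend on $T$ or $p$, by (\ref{eq:rules})
and $\norm{\ZT}_{2}=\sqrt{d}$. By the Weierstrass theorem,
$\norm{h-p}_{\infty}$ can be made arbitrarily small.
\end{proof}

\begin{lem}\label{lem:weights}
Under [Gren1]--[Gren3] and [Main3], the weights $\AT=\Lam^{-1}\ZT$ and the
filtered regressors $\BT=\Lf_{1/g}\ZT$ satisfy $\norm{\AT-\BT}_{2}\to0$.
\end{lem}

\begin{proof}
By (\ref{eq:Lambda}) and (\ref{eq:entries}), $\Lam$ is the $[T]\times[T]$ block
of $\Lf_{g}$. Hence $\Lam\succeq m\mathbf{I}$, so $\Lam^{-1}$ exists and
$\norm{\Lam^{-1}}_{\mathrm{op}}\le1/m$. Since $\Lf_{g}\BT=\ZT=\PT\ZT$, we have
\begin{equation}
\ZT=\PT\Lf_{g}(\PT\BT+\QT\BT)=\Lam\PT\BT+\PT\Lf_{g}\QT\BT.\label{eq:key}
\end{equation}
Multiplying by $\Lam^{-1}$ gives
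$\norm{\AT-\PT\BT}_{2}\le(M/m)\norm{\QT\BT}_{2}$. Therefore
\[
\norm{\AT-\BT}_{2}\le\left(1+M/m\right)\norm{\QT\BT}_{2},
\]
which tends to zero by Lemma~\ref{lem:filter}(b).
\end{proof}

\begin{thm}\label{thm:main}
Under [Gren1]--[Gren4], [Main1$'$], [Main2], and [Main3], the estimator
$\tilde{\bm{\beta}}_{T}(f_{v})$ exists for all large $T$, and
\[
\ST\left[\tilde{\bm{\beta}}_{T}(f_{v})-\bm{\beta}\right]\inlaw\mathrm{N}(\mathbf{0},\mathbf{C}_{v}),
\]
with $\mathbf{C}_{v}$ as in (\ref{eq:Cv}). Moreover, $\mathbf{C}_{v}$ is the
limit of
\begin{equation}
\ST\var\big[\tilde{\bm{\beta}}_{T}(f_{v})\big]\ST
=\left(\ZT^{\top}\Lam^{-1}\ZT\right)^{-1}\ZT^{\top}\Lam^{-1}\bm{\Sigma}_{T}\Lam^{-1}\ZT
\left(\ZT^{\top}\Lam^{-1}\ZT\right)^{-1}.\label{eq:sandwich}
\end{equation}
\end{thm}

\begin{proof}
Write $o(1)$ for a term that tends to zero in $\norm{\cdot}_{2}$. By
Lemmas~\ref{lem:weights} and~\ref{lem:filter}(c),
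\[
\GT=\ZT^{\top}\Lam^{-1}\ZT=\ZT^{\top}\Lf_{1/g}\ZT+o(1)\ \to\
\mathbf{G}=\frac{1}{2\pi}\int\frac{1}{f_{v}}\dH.
\]
We have $\mathbf{G}\succeq\mathbf{R}(0)/M$, which is positive definite by
[Gren4]. So, for large $T$, the estimator exists and
\begin{equation}
\ST\left[\tilde{\bm{\beta}}_{T}(f_{v})-\bm{\beta}\right]=\GT^{-1}\mathbf{w}_{T},
\qquad\mathbf{w}_{T}=\AT^{\top}\mathbf{u}_{T}.\label{eq:rep}
\end{equation}

Since $U_{t}=\sum_{s}\theta_{t-s}E_{s}$ and $(\Lf_{\gamma})_{st}=\theta_{t-s}$,
we have $\mathbf{w}_{T}=\sum_{s\in\mathbb{Z}}\bm{\nu}_{sT}E_{s}$ in mean square,
where $\bm{\nu}_{sT}^{\top}$ is row $s$ of $\NT=\Lf_{\gamma}\AT$. By
Lemma~\ref{lem:weights} and (\ref{eq:rules}),
\[
\NT=\Lf_{\gamma/g}\ZT+o(1),
\]
and the leading term is real and bounded in $\norm{\cdot}_{2}$.
Lemma~\ref{lem:filter}(a) now gives $\norm{\NT}_{\max}\to0$, and
Lemma~\ref{lem:filter}(c) gives
\[
\var(\mathbf{w}_{T})=\sigma^{2}\NT^{\top}\NT
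=\sigma^{2}\ZT^{\top}\Lf_{|\gamma/g|^{2}}\ZT+o(1)\ \to\
\bm{\Omega}=\frac{1}{2\pi}\int\frac{f_{u}}{f_{v}^{2}}\dH.
\]
Thus (\ref{eq:sandwich}), which equals $\GT^{-1}\var(\mathbf{w}_{T})\GT^{-1}$,
tends to $\mathbf{G}^{-1}\bm{\Omega}\mathbf{G}^{-1}=\mathbf{C}_{v}$.

Finally, $\mathbf{w}_{T}$ is a weighted sum of the independent variables
$E_{s}$, with uniformly small weights and convergent variance. By [Main2] and
the Lindeberg theorem (Lemma~\ref{lem:clt}),
$\mathbf{w}_{T}\inlaw\mathrm{N}(\mathbf{0},\bm{\Omega})$. Slutsky's theorem,
applied to (\ref{eq:rep}), finishes the proof.
\end{proof}

\section{Discussions and remarks}\label{sec:discussion}

\subsection{Notes on the assumptions of Theorem \ref{thm:main}}

Both relaxations admit new cases. The working SDF $f_{v}(\omega)=1+|\omega|$
satisfies [Main3] but not [Main4], since $\eta_{k}=-4/k^{2}$ for odd $k$. The
errors $U_{t}=E_{t}-E_{t-1}$ satisfy [Main1$'$] but have $\gamma(0)=0$. When
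$f_{u}$ has zeros, $\mathbf{C}_{v}$ may be singular, and the normal limit is
then degenerate.

Independence can be weakened too. Suppose instead that
$\mathbb{E}(E_{t}\mid\mathcal{F}_{t-1})=0$ and
$\mathbb{E}(E_{t}^{2}\mid\mathcal{F}_{t-1})=\sigma^{2}$, where
$\mathcal{F}_{t}$ is generated by $\{E_{s}\}_{s\le t}$. Apart from the appeal
to the Lindeberg theorem, our proof uses only that the $E_{t}$ are
uncorrelated. That theorem, as stated in the Appendix, remains true when each
row is a martingale difference sequence with non-random conditional variances
\citep[Thm.~35.12]{Billingsley1995}. Hence Theorem~\ref{thm:main} also holds
for these innovations, which are of the kind that \citet{Hannan1973} allowed in
the frequency domain.

\subsection{Comparison with the earlier proof}

The proof of \citet{Nguyen2019} has three components. First, the limits of
$\GT$ and of (\ref{eq:sandwich}) are quoted from
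\citet[Thm.~10.2.7]{Anderson1971} and \citet[Ch.~VII, Thm.~8]{Ibragimov1978}.
Here, each limit is derived in one display from Lemmas~\ref{lem:filter}
and~\ref{lem:weights}.

Second, the absolute row sums of $\Lam^{-1}$ are bounded uniformly in $T$. This
uses a spectral factorization with weighted summable coefficients
\citep[Thm.~3.8.4]{Brillinger2001}, the Cholesky decomposition of $\Lam^{-1}$
in terms of finite predictors, and Baxter's inequality in the form of
\citet[Lem.~4]{Berk1974}. It is the step for which [Main4] was introduced.
Identity (\ref{eq:key}) makes it unnecessary, because an error that is small in
Euclidean norm is small in every entry.

Third, the moving average is truncated at lag $N$, and the limits in $T$ and
$N$ are taken in succession. Here, the whole moving average is one more filter,
and is absorbed by the relation $\Lf_{\gamma}\Lf_{1/g}=\Lf_{\gamma/g}$. Quoting
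a central limit theorem for weighted linear processes, of the kind in
\citet{Abadir2014}, could shorten this third component of the earlier proof,
but would leave the first two in place.

\subsection{The frequency-domain IGLS estimator}

The same argument shows that the two IGLS estimators are asymptotically
equivalent, which is more than having the same limit law. Let
$\omega_{j}=2\pi j/T$, and take Fourier series column by column. The estimator
of \citet{Hannan1973} is
\[
\bar{\bm{\beta}}_{T}(f_{v})=
\left[\sum_{j=1}^{T}\frac{\hat{\mathbf{X}}_{T}(\omega_{j})^{*}\hat{\mathbf{X}}_{T}(\omega_{j})}{f_{v}(\omega_{j})}\right]^{-1}
\sum_{j=1}^{T}\frac{\hat{\mathbf{X}}_{T}(\omega_{j})^{*}\hat{\mathbf{y}}_{T}(\omega_{j})}{f_{v}(\omega_{j})}.
\]

\begin{cor}
Under [Gren1]--[Gren4], [Main1$'$], and [Main3],
$\ST[\tilde{\bm{\beta}}_{T}(f_{v})-\bar{\bm{\beta}}_{T}(f_{v})]\to\mathbf{0}$
in mean square.
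\end{cor}

\begin{proof}
For $h\in\mathcal{C}$, let $\mathbf{K}_{h,T}$ be the $T\times T$ circulant
matrix with entries $T^{-1}\sum_{j=1}^{T}h(\omega_{j})e^{\iota(s-t)\omega_{j}}$.
It is normal, with eigenvalues $h(\omega_{j})$, so
$\norm{\mathbf{K}_{h,T}}_{\mathrm{op}}\le\norm{h}_{\infty}$. If
$h(\omega)=e^{\iota k\omega}$ and $T>|k|$, it is the cyclic shift by $k$, and so
\[
\norm{\mathbf{K}_{h,T}\ZT-\Lf_{h}\ZT}_{2}\le(2d|k|)^{1/2}\norm{\ZT}_{\max}\to0.
\]
As in Lemma~\ref{lem:filter}, the left-hand side then tends to zero for every
$h\in\mathcal{C}$. By Lemma~\ref{lem:weights}, it follows that
$\bar{\mathbf{A}}_{T}=\mathbf{K}_{1/g,T}\ZT=\AT+o(1)$, and hence that
$\bar{\mathbf{G}}_{T}=\ZT^{\top}\bar{\mathbf{A}}_{T}\to\mathbf{G}$.

The matrix $\mathbf{K}_{1/g,T}$ is real and symmetric. Expanding the Fourier
series shows that $\bar{\bm{\beta}}_{T}(f_{v})$ is the GLS estimator with
$\mathbf{K}_{1/g,T}$ in place of $\Lam^{-1}$. The difference in question is
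therefore $\mathbf{D}_{T}^{\top}\mathbf{u}_{T}$, where
$\mathbf{D}_{T}=\AT\GT^{-1}-\bar{\mathbf{A}}_{T}\bar{\mathbf{G}}_{T}^{-1}$.
Since $\norm{\AT}_{2}\le\sqrt{d}/m$, we have $\mathbf{D}_{T}=o(1)$. Thus
$\mathbb{E}\norm{\mathbf{D}_{T}^{\top}\mathbf{u}_{T}}_{2}^{2}
=\sigma^{2}\norm{\Lf_{\gamma}\mathbf{D}_{T}}_{2}^{2}\to0$.
\end{proof}

\section*{Appendix}

We prove the two standard facts that were used in Section~\ref{sec:main}.

\begin{lem}\label{lem:max}
Under [Gren1] and [Gren2], $\norm{\ZT}_{\max}\to0$.
\end{lem}

\begin{proof}
Fix $i\in[d]$, and take $n$ with $s_{in}>0$. Since $s_{it}$ is non-decreasing
in $t$, for $T\ge n$,
\[
\max_{t\in[T]}\frac{|x_{it}|}{s_{iT}}\le\frac{s_{in}}{s_{iT}}+\sup_{t>n}\frac{|x_{it}|}{s_{it}}.
\]
Let $T\to\infty$, and then $n\to\infty$.
\end{proof}

We use the Lindeberg theorem in the following form. For each $T$, let
$\{\xi_{tT}\}_{t}$ be finitely many independent, centered random variables.
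Suppose that $\sum_{t}\mathbb{E}\xi_{tT}^{2}\to\tau\in(0,\infty)$, and that
$\sum_{t}\mathbb{E}[\xi_{tT}^{2}\mathbf{1}\{|\xi_{tT}|>\varepsilon\}]\to0$ for
every $\varepsilon>0$. Then $\sum_{t}\xi_{tT}\inlaw\mathrm{N}(0,\tau)$.

\begin{lem}\label{lem:clt}
Let $\{E_{t}\}$ be as in [Main1$'$] and [Main2]. Let $\NT$ be real, non-random,
square-summable arrays with rows $\bm{\nu}_{tT}^{\top}\in\mathbb{R}^{1\times d}$.
If $\norm{\NT}_{\max}\to0$ and $\sigma^{2}\NT^{\top}\NT\to\bm{\Omega}$, then
$\sum_{t\in\mathbb{Z}}\bm{\nu}_{tT}E_{t}\inlaw\mathrm{N}(\mathbf{0},\bm{\Omega})$.
\end{lem}

\begin{proof}
Fix $\bm{\alpha}\in\mathbb{R}^{d}$, and put $\mathbf{c}_{T}=\NT\bm{\alpha}$ and
$\tau=\bm{\alpha}^{\top}\bm{\Omega}\bm{\alpha}$. Then
$\norm{\mathbf{c}_{T}}_{\max}\to0$ and
$\sigma^{2}\norm{\mathbf{c}_{T}}_{2}^{2}\to\tau$. By the Cram\'er--Wold device,
it is enough to prove that $\sum_{t}c_{tT}E_{t}\inlaw\mathrm{N}(0,\tau)$. If
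$\tau=0$, the sum tends to zero in mean square.

If $\tau>0$, then $\sigma>0$ and $\norm{\mathbf{c}_{T}}_{2}$ is bounded. We may
take $\mathbf{c}_{T}$ to be finitely supported, since discarding a tail of norm
at most $1/T$ changes the sum by at most $\sigma/T$ in $L^{2}$. For
$\xi_{tT}=c_{tT}E_{t}$, assumption [Main2] gives
\[
\sum_{t}\mathbb{E}\left[\xi_{tT}^{2}\mathbf{1}\{|\xi_{tT}|>\varepsilon\}\right]
\le\norm{\mathbf{c}_{T}}_{2}^{2}\,
\sup_{t}\mathbb{E}\left[E_{t}^{2}\mathbf{1}\left\{|E_{t}|>\varepsilon/\norm{\mathbf{c}_{T}}_{\max}\right\}\right]\to0,
\]
so the Lindeberg theorem applies.
\end{proof}

Lemma~\ref{lem:max} is Lemma 2.6.1 of \citet{Anderson1971}.
Lemma~\ref{lem:clt} is a version of the central limit theorem for regression of
\citet{Eicker1963}. For the Lindeberg theorem, see
\citet[Thm.~27.2]{Billingsley1995}.

\end{document}
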